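\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\app}[2]{\renewcommand{\theequation}{#1-\arabic{equation}}%
\setcounter{equation}{0}\section*{Appendix #1: #2}}

\begin{document}

\noindent{\large{\bf Title:} The capacity of a balanced memory network with coarse synapses}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A balanced attractor network with $K$ connections per neuron can hold of order $K$ memories, but Hebbian learning then adjusts each synapse by a tiny fraction of its typical weight. Roudi and Latham noted that a probabilistic rule can use steps as large as the weights, and that its capacity is only of order $K^{1/2}$. How much of this loss is unavoidable? We answer this for local, one-shot rules in which a synapse has no variable other than its weight. Patterns are random, with fixed coding level. Balance is imposed as a bound on the mean squared weight, and a pattern counts as stored if its Hebbian coupling exceeds a fixed strength. When the weights are multiples of a step as large as the typical weight, the optimal capacity is of order $K^{1/2}$ for stationary order-preserving rules, $K^{2/3}$ for general stationary rules, and $K^{4/5}$ for rules that vary with time. We give matching upper and lower bounds for finer steps as well. The last two laws also hold, to within a logarithm, for continuous weights with Gaussian errors. In a dilute rate network whose mean rate is fixed by inhibition, our $K^{2/3}$ and $K^{4/5}$ discrete rules reproduce the stable states of the Hebbian mean field equations to any fixed accuracy.
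\end{abstract}

A network that fires irregularly and also stores memories places two demands on its synapses. For the input fluctuations to be of order one, the typical weight must be of order $K^{-1/2}$ \cite{VS}. For a memory to contribute an input of order one, it must change each weight by about $K^{-1}$ on average. Roudi and Latham \cite{RL} combined these scalings and obtained irregular persistent activity with a capacity proportional to $K$.

They also identified the cost, which is that learning must be far more precise than the weights are large. Their Appendix V examines two ways of relaxing this. If each update carries an independent error, their rule stores $p$ patterns as long as the errors are $p^{1/2}$ times smaller than the weights. If instead the updates are as large as the weights but rare, the capacity falls to order $K^{1/2}$. Both statements concern particular rules, which leaves two questions. Can another rule store many more than $K^{1/2}$ patterns without fine tuning? And can any rule reach linear capacity without it?

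Limited precision has been studied at length, mostly by restricting the number of synaptic states. Clipping a Hebbian matrix preserves linear capacity \cite{Somp}, but the unclipped sums must be kept somewhere during learning. Stochastic synapses with $n$ states achieve order $nK^{1/2}$ at fixed coding level \cite{AF,FA}, and Lahiri and Ganguli showed that no stationary $n$-state synapse has a longer memory \cite{LG}. The model of Benna and Fusi comes close to linear capacity, but uses a growing number of hidden variables per synapse \cite{BF}. For time-dependent rules, the closest result we know is on detecting the bias of a coin from $p$ tosses. Braverman, Garg and Zamir showed that $O(\log p)$ states suffice for bias $p^{-1/3+\delta}$, while polynomially many are needed for bias $p^{-1/3-\delta}$ \cite{BGZ}. If sensitivity to the bias is read as total memory strength, their threshold corresponds to a capacity of $K^{3/4}$.

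Balance, however, does not restrict the number of states. It restricts the mean squared weight, and so allows a few synapses to be much larger than the rest. Here we determine what this freedom is worth. For steps as large as the typical weight, it gives nothing to stationary rules that preserve the order of the weights. It raises the capacity of general stationary rules to $K^{2/3}$, and that of time-dependent rules to $K^{4/5}$. Each exponent is optimal in its class. So, for local rules without hidden variables, the answer to the first question is yes and the answer to the second is no. We state and explain the results in the main text and prove them in the appendices.

\section{Model}

\subsection{Connectivity and learning}

Neuron $i$ belongs to pattern $t$ if $\xi_i^t=1$. The $\xi_i^t$ are independent Bernoulli variables with mean $a\in(0,1/2]$, the coding level. We set
\[
y_i^t=\frac{\xi_i^t-a}{\sqrt{a(1-a)}},\qquad \kappa=\frac{a}{1-a},
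\]
so that $|\kappa y_i^ty_j^t|\le1$. Excitatory neurons are connected at random, with $K$ inputs each on average. After $t$ patterns, the synapse from $j$ to $i$ has strength $\Delta W_t$, where $\Delta$ is the precision of learning.

Each pattern is shown once. When pattern $t$ appears, the synapse draws a target $Y_t$ from a distribution that depends on $W_{t-1}$, $\xi_i^t$ and $\xi_j^t$. The initial target $Y_0$ is independent of the patterns, and different synapses use independent randomness. We consider both kinds of imprecision discussed in \cite{RL}.
\begin{itemize}
\item {\em Discrete model:} $Y_t\in\{0,1,2,\dots\}$ and $W_t=Y_t$.
\item {\em Noisy model:} $Y_t$ is real and $W_t=Y_t+\eta_t$, with independent standard Gaussian errors $\eta_t$. Here we do not constrain the sign of the weight.
\end{itemize}
A general rule may depend on $t$, and we call it {\em scheduled}. It is {\em stationary} if neither the update nor the law of $Y_t$ depends on $t$. Such a rule can run forever, and holds the most recent patterns. A discrete stationary rule is {\em monotone} if $\Prob(W_1\ge l\mid W_0=k)$ is nondecreasing in $k$ for every $l$.

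\subsection{Balance and memory strength}

The variance of the input to a neuron is proportional to the sum of its squared weights. We require this sum to have mean at most a constant, $J^2$, throughout learning:
\begin{equation}
\E W_t^2\le M^2\quad(0\le t\le p),\qquad M\equiv\frac{J}{\Delta\sqrt K}.
\label{balance}
\end{equation}
Thus $M$ is the ratio of the typical weight to the step or error. The case $M=O(1)$ has no fine tuning, and the Hebbian rule of \cite{RL} has $M\sim K^{1/2}$.

The strength of pattern $t$ at the end of learning is
\[
\beta_t=K\Delta\,\E[W_p\,y_i^ty_j^t].
\]
If $m(\xi_j^t-a)$ is added to the rate of every neuron $j$, the mean input to foreground neurons rises by exactly $\beta_tm$ relative to background neurons. For the Hebbian rule, $\beta_t$ is the parameter $\beta$ of \cite{RL}, which must exceed a threshold independent of $K$ for retrieval states to exist. We therefore fix $\beta>0$ and say that a rule {\em stores $p$ patterns} if it obeys Eq.~(\ref{balance}) and $\beta_1,\dots,\beta_p\ge\beta$. The second condition can be written
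\begin{equation}
\E[W_p\,y_i^ty_j^t]\ge\frac{M}{\sqrt G}\quad(1\le t\le p),\qquad G\equiv\frac{KJ^2}{\beta^2}.
\label{store}
\end{equation}
The capacity $p_{\max}$ of a class of rules is the largest $p$ that any of them stores. Since the products $y_i^ty_j^t$ are orthonormal, Bessel's inequality gives $p_{\max}\le G$.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $a$.

\section{Storage capacity}

\begin{theorem}\label{T1}
In the discrete model, for every integer $M$ with $1\le M\le c\sqrt G$, the capacity lies between $c$ and $C$ times
\[
\begin{array}{ll}
G^{1/2}M & \text{for monotone stationary rules,}\\[2pt]
G^{2/3}M^{2/3} & \text{for stationary rules,}\\[2pt]
G^{4/5}M^{2/5} & \text{for scheduled rules.}
\end{array}
\]
\end{theorem}

\begin{theorem}\label{T2}
In the noisy model, for $G\ge3$ and $2\le M\le c\sqrt{G/\ln G}$,
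\begin{align*}
c(\ln G)^{-2/3}&\le\frac{p_{\max}}{G^{2/3}M^{2/3}}\le C(\ln G)^{1/3}&&\text{for stationary rules,}\\
c(\ln G)^{-4/5}&\le\frac{p_{\max}}{G^{4/5}M^{2/5}}\le C(\ln G)^{1/5}&&\text{for scheduled rules.}
\end{align*}
\end{theorem}

The upper bounds are proved in Appendices I and II, and do not need the upper limit on $M$. The rules are constructed in Appendices III--V. The monotone lower bound is classical \cite{AF,FA}. The next two subsections explain the new exponents informally, for $M=1$.

\subsection{Stationary rules: a hairpin}

Arrange the weights along a path that climbs the even integers and comes back down the odd ones. For odd $L$ the path is
\[
0,\ 2,\ 4,\ \dots,\ L-1,\ L,\ L-2,\ \dots,\ 3,\ 1.
\]
Almost all synapses rest at one of the two ends. Now and then one of them enters the path, and takes Hebbian steps along it until it reaches an end again. Its weight acts as a counter during this excursion, and the result is kept as a single bit.

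Balance allows a fraction $L^{-2}$ of the synapses to be on the path. One step changes the probability of finishing at weight $1$ by $1/L$. A pattern therefore leaves a trace of size $L^{-3}$, which by Eq.~(\ref{store}) must be about $G^{-1/2}$. Synapses cross from one end to the other at rate $L^{-4}$, so the trace lasts for $L^4\sim G^{2/3}$ patterns.

Chains with sticky ends are well known \cite{HC,LG}. The new ingredient is the fold, which puts both ends at small weights and so makes a long chain compatible with balance.

\subsection{Scheduled rules: a moving window}

If the rule depends on time, so can the meaning of a weight. Give each synapse a position in a range of size $L$. At any moment, only synapses in a window of width $w$ are plastic and record their position exactly. The others record it more coarsely, using small weights.

The window holds a fraction $w/L$ of the synapses, and balance allows $w^{-2}$, so $L\sim w^3$. At the end the position, divided by $L$, is converted into a mean weight. Each pattern then leaves a trace $w^{-2}/L\sim w^{-5}$, which must be about $G^{-1/2}$. The positions fill their range after $L^2w^2\sim w^8\sim G^{4/5}$ patterns. The difficulty is to move the window without losing too much to rounding. We do this with nested windows whose losses are summable.

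\section{Network equilibria}

Our rules are nonlinear, so a large $\beta_t$ does not by itself guarantee retrieval. Products of patterns might be stored as strongly as the patterns. We now show that this can be prevented.

Our rules see the patterns only through random signs $x_t=\pm1$. Given the patterns, these are independent with means $\kappa y_i^ty_j^t$. Unconditionally they are independent and uniform. For a set $S$ of times, let $x_S$ and $y_i^S$ denote products over $S$. Expanding a function $f$ of the final weight $W$ in the $x_S$ gives
\begin{equation}
\E[f(W)\mid\text{patterns}]=\sum_S\kappa^{|S|}\,\E[f(W)x_S]\;y_i^Sy_j^S.
\label{fourier}
\end{equation}
Put $\beta_S=K\Delta\kappa^{|S|}\E[Wx_S]$, so that $\beta_{\{t\}}=\beta_t$. We call such a rule {\em $\epsilon$-Hebbian} if:
\begin{itemize}
\item[(a)] $\beta\le\beta_t\le(1+\epsilon)\beta$ for the stored patterns, and $|\beta_t|\le(1+\epsilon)\beta$ for any patterns shown before them;
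\item[(b)] $|\beta_S|\le\epsilon\beta$ whenever $|S|\ge2$;
\item[(c)] $\E W^2=M^2$, $|\E[W^2x_S]|\le\epsilon M^2$ for $S\ne\emptyset$, and $0\le W\le\epsilon M\sqrt G$.
\end{itemize}

After learning, let the rates evolve by parallel updates,
\[
\nu_i'=F(h_i-\theta),\qquad h_i=\sum_{j\to i}\Delta W_{ij}\nu_j+\sigma_0z_i .
\]
The gain function $F$ maps $\mathbb R$ onto $(0,1)$, with $F'>0$ and with $F'$ and $F''$ bounded. Inhibition is represented by the two effects it has in the large $K$ theory of \cite{RL}. It adds independent Gaussian inputs $\sigma_0z_i$, and it sets $\theta$ so that the mean rate is a fixed $\bar\nu\in(0,1)$. Initial rates depend only on a neuron's own patterns and on private randomness.

We work in the dilute limit \cite{DGZ}, in which the number of neurons tends to infinity first, at fixed $K$ and a fixed number of updates. For a chosen stored pattern $t_0$, the order parameters are
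\[
m=\frac{\E[(\xi^{t_0}-a)\nu]}{a(1-a)},\qquad Q=\E\nu^2,\qquad r^2=\sum_{t\ne t_0}\big(\E[\nu y^t]\big)^2 .
\]
The Hebbian mean field map $\Phi$ sends $(m,Q)$ to the corresponding order parameters of
\begin{equation}
F(H-\theta_0),\qquad H=\beta m(\xi^{t_0}-a)+\sqrt{J^2Q+\sigma_0^2}\;z,
\label{mf}
\end{equation}
where $z$ is an independent standard Gaussian and $\theta_0$ makes the mean rate $\bar\nu$. We call a fixed point {\em stable} if the Jacobian of $\Phi$ there has spectral radius below $1$ and $\beta\,\E F'(H-\theta_0)<1$. The second requirement is the condition $\lambda_0<1$ of \cite{RL}, which keeps other memories from switching on.

\begin{theorem}\label{T3}
(i) For every $\epsilon\in(0,1]$, the stationary and scheduled lower bounds of Theorem \ref{T1} are attained by $\epsilon$-Hebbian rules, with $c$ depending on $a$ and $\epsilon$.

(ii) Let $(m_*,Q_*)$ be a stable fixed point, and put $D=|m-m_*|+|Q-Q_*|+r$. There are $\epsilon_0,\delta_0,C>0$, depending only on the fixed point and on $a,\beta,J,\sigma_0,\bar\nu,F$, with the following property. For any $\epsilon$-Hebbian rule with $\epsilon\le\epsilon_0$ and any stored pattern, a dilute network that starts with $D\le\delta_0$ has $D\le C\sqrt\epsilon$ at all sufficiently late times.
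\end{theorem}

Part (ii) is proved in Appendix VI. It covers both the background, $m_*=0$, and retrieval states, $m_*>0$.

The two can be stable together. For example, take a small $m_*>0$, and choose $F$ so that $F(\beta u)=\bar\nu+u$ and $\beta F'(\beta u)=1/2$ at $u=-am_*$, $0$ and $(1-a)m_*$. When $J=\sigma_0=0$ there are fixed points with overlaps $0$ and $m_*$, each with eigenvalues $1/2$ and $0$. By the implicit function theorem, both persist and remain stable for small $J$ and $\sigma_0$.

\section{Discussion}

We asked how far the capacity of a coarsely tuned balanced network can be raised. Within our model the limits are $K^{2/3}$ for stationary learning and $K^{4/5}$ for scheduled learning.

\subsection{Fine tuning at linear capacity}

Storing a number of patterns proportional to $K$ requires $M$ of order at least $K^{1/2}$ in the discrete model, and at least $(K/\ln K)^{1/2}$ in the noisy one. At linear capacity, then, the error tolerance found in \cite{RL} is within a factor of order $(\ln K)^{1/2}$ of the best possible. At lower loads it is far from the best. Their additive rule needs $M\gtrsim p^{1/2}$, whereas $M=2$ suffices up to $p\sim(K/\ln K)^{4/5}$.

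\subsection{Large synapses are necessary}

The rare large weights of the hairpin cannot be avoided. Equation (\ref{stat}) below shows that a discrete stationary rule storing $p\ge76\sqrt G/\kappa$ patterns must have
\begin{equation}
\Prob\Big(W>\frac{\kappa p}{76\sqrt G}\Big)\ge\frac{\kappa^2p}{16G}.
\label{tail}
\end{equation}
At $M=1$ and $p\sim K^{2/3}$, a fraction of order at least $K^{-1/3}$ of the synapses must exceed the typical weight by a factor of order $K^{1/6}$. These synapses carry a fixed share of the mean squared weight.

\subsection{Limitations}

Our results concern scaling. We have not optimized the constants, those of the scheduled rule are very small, and we claim no advantage at cortical values of $K$. The scheduled rule also needs a shared count of the patterns, makes large jumps, and guarantees recall only after the last pattern. Its purpose is to show that the upper bound is sharp. The upper bounds use the criterion of Eq.~(\ref{store}), and do not cover hidden variables, repeated presentations or communication between synapses. Retrieval is proved for a dilute rate network, not for spiking neurons.

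\app{I}{Upper bounds for stationary rules}

Let $\omega_t=\kappa y_i^ty_j^t$ and $\Omega_t=\omega_1+\dots+\omega_t$. Each $\omega_t$ has mean zero, lies in $[-1,1]$ and is independent of the past. A rule that stores $p$ patterns satisfies
\begin{equation}
\E[W_p\Omega_p]\ge\kappa pM/\sqrt G.
\label{sum}
\end{equation}
We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$.

\medskip\noindent{\em Cells}

\noindent
To treat both models together, fix $w\ge1$. At any one time, define disjoint events $\Gamma_1,\dots,\Gamma_n$ for the pair $(Y,W)$ as follows.

In the discrete model, put $\tau=1$. The cells are the integers in $[0,w]$, so $n\le2w$, and $\Gamma_k$ is the event that $W$ is in cell $k$.

In the noisy model, put $\tau=\sqrt{2\ln 2p}$. Cover $[-w,w]$ with $n\le3w\tau$ disjoint intervals $I_k$ of length $1/\tau$, and let
\[
\Gamma_k=\{W\in I_k,\ {\rm dist}(Y,I_k)\le\tau\}.
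\]
If ${\rm dist}(Y,I_k)\le\tau$, the density of $W$ given $Y$ varies over $I_k$ by a factor of at most $e^{(\tau+1)/\tau}\le e^2$.

Let $\Gamma_0$ be the event that none of $\Gamma_1,\dots,\Gamma_n$ occurs. It requires $|W|>w$ or $|\eta|>\tau$. Hence, in both models,
\begin{equation}
n\le3w\tau,\qquad \Prob(\Gamma_0)\le M^2/w^2+1/p.
\label{cells}
\end{equation}
The hypotheses on $M$ also give $M\sqrt p\ge\tau$, so the values of $w$ chosen below are at least $1$.

\medskip\noindent{\em General stationary rules}

\noindent
Let $P$ be the transition operator of the chain $W_t$, averaged over patterns, and let $\iota(v)=v$. Define
\[
g=\sum_{l=0}^{p-1}P^l\iota,\qquad \psi=g-Pg=\iota-P^p\iota .
\]
In $L^2$ of the stationary law, $\|g\|\le pM$ and $\|\psi\|\le2M$. By stationarity,
\[
\E[W_p\Omega_p]=\E[\omega_1g(W_1)].
\]
Let $\bar g(Y)=\E[g(W)\mid Y]$. For any real $\gamma$, Jensen's inequality and stationarity give
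\begin{equation}
\E|Pg(W_0)-\gamma|\le\E|\bar g(Y_1)-\gamma|\le\E|g(W_1)-\gamma|\le\E|Pg(W_0)-\gamma|+2M.
\label{gaps}
\end{equation}

Fix $k\ge1$, take $\Gamma_k$ at time $0$, and let $\gamma$ be the uniform average of $g$ over cell $k$. We claim that
\begin{equation}
\E[|g(W_0)-\gamma|;\Gamma_k]\le2e^2M.
\label{flat}
\end{equation}
In the discrete model the left side is zero. In the noisy model, condition on a value of $Y_0$ within $\tau$ of $I_k$, and put
\[
A_\pm=\E[(g(W_0)-\gamma)_\pm;W_0\in I_k\mid Y_0].
\]
The positive and negative parts of $g-\gamma$ have equal integrals over $I_k$, so $A_+$ and $A_-$ are within a factor $e^2$ of each other. Using the identity $\E|X|-|\E X|=2\min(\E X_+,\E X_-)$, we get
\[
A_++A_-\le2e^2\min(A_+,A_-)\le e^2\big(\E[|g(W_0)-\gamma|\mid Y_0]-|\bar g(Y_0)-\gamma|\big).
\]
The last bracket is nonnegative for every $Y_0$. By Eq.~(\ref{gaps}) and stationarity, its mean is at most $2M$. This proves Eq.~(\ref{flat}).

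Likewise, $|g(W_1)-\gamma|-|Pg(W_0)-\gamma|$ has nonnegative mean given $(Y_0,W_0)$, and overall mean at most $2M$. Therefore
\begin{align*}
\E[\omega_1g(W_1);\Gamma_k]&=\E[\omega_1(g(W_1)-\gamma);\Gamma_k]
\le2M+\E[|Pg(W_0)-\gamma|;\Gamma_k]\\
&\le2M+\|\psi\|+2e^2M\le19M.
\end{align*}
On $\Gamma_0$ we subtract $Pg(W_0)$ in place of $\gamma$ and use Cauchy--Schwarz, with
\[
\E(g(W_1)-Pg(W_0))^2=\|g\|^2-\|Pg\|^2=\langle\psi,g+Pg\rangle\le4pM^2.
\]
Summing over the events and using Eq.~(\ref{sum}),
\begin{equation}
\kappa p/\sqrt G\le19n+2\sqrt{p\,\Prob(\Gamma_0)}.
\label{stat}
\end{equation}
Take $w=(M\sqrt p/\tau)^{1/2}$. By Eq.~(\ref{cells}), the right side is at most $C(M\tau)^{1/2}p^{1/4}$, so $p\le C(GM\tau)^{2/3}$. Since $p\le G$, this gives the stationary upper bounds in both theorems. Taking $w=\kappa p/(76\sqrt G)$ in the discrete model gives Eq.~(\ref{tail}).

\medskip\noindent{\em Monotone rules}

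\noindent
Now $P$ preserves nondecreasing functions, so $g$ is nondecreasing. For $k$ in the support of $W_0$,
\begin{align*}
\E[g(W_0)-g(k);W_0>k]&=\E(g(W_1)-g(k))_+\\
&\ge\E[(g(W_1)-g(k))_+;W_0=k]+\E[Pg(W_0)-g(k);W_0>k].
\end{align*}
Thus $\E[(g(W_1)-g(W_0))_+;W_0=k]\le\E[|\psi(W_0)|;W_0>k]$. Summing over $k$,
\[
\E(g(W_1)-g(W_0))_+\le\E[|\psi(W_0)|W_0]\le2M^2.
\]
The increment $g(W_1)-g(W_0)$ has mean zero, so its mean absolute value is at most $4M^2$. Hence
\[
\E[W_p\Omega_p]=\E[\omega_1(g(W_1)-g(W_0))]\le4M^2,
\]
and $p\le4M\sqrt G/\kappa$.

\app{II}{Upper bound for scheduled rules}

For a bounded random variable $Z$ with mean zero, let $u_Z(z)=\E|Z-z|$. This function is convex and $1$-Lipschitz. It is at least $|z|$, with equality for large $|z|$, and $\int(u_Z-|z|)\,dz=\E Z^2$. The following lemma adapts the comparison of second moment and spread that Paterson, Peres, Thorup, Winkler and Zwick used for the overhang problem \cite{PPTWZ}.

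\begin{lemma}
Consider a finite sequence of bounded, mean zero random variables that starts at $0$ and ends at $Z$. Suppose every step is of one of three types:
\begin{enumerate}
\item $u$ increases nowhere;
\item $u$ increases only inside some interval of length $2\ell$;
\item $u$ decreases nowhere.
\end{enumerate}
If there are at most $N$ steps of type 2, and the steps of type 3 add a total of at most $T$ to the variance, then $\E Z^2\le\max\{7\ell^2N^{2/3},2T\}$.
\end{lemma}

\begin{proof}
Let $U$ be the pointwise maximum of the functions $u$ seen so far. It too is convex, $1$-Lipschitz and equal to $|z|$ for large $|z|$. Put
\[
A=\int(U-|z|)\,dz,\qquad B=\int(1-U'^2)\,dz.
\]
Both start at zero. Suppose a step changes $U$ to $\tilde U=U+f$, where $f\ge0$. Integrating by parts and using the convexity of $\tilde U$, we find that $B$ increases by
\[
\int(f'^2-2f'\tilde U')\,dz=\int f'^2dz+2\int f\,d\tilde U'\ \ge\int f'^2dz .
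\]
In a step of type 2, $f$ vanishes outside some interval $[z_0-\ell,z_0+\ell]$, so
\[
\Big(\int f\,dz\Big)^2=\Big(\int(z-z_0)f'\,dz\Big)^2\le\tfrac23\ell^3\int f'^2dz .
\]
By Cauchy--Schwarz, these steps add at most $(\tfrac23\ell^3NB)^{1/2}$ to $A$, where $B$ now denotes the final value. The other steps add at most $T$.

Since $1-U'^2\le2(1-U'\,{\rm sign}\,z)$, we have $B\le4U(0)$. Since $U(z)-|z|\ge(U(0)-2|z|)_+$, we have $A\ge U(0)^2/2$. Therefore $B\le6\sqrt A$, and
\[
A\le T+(4\ell^3N\sqrt A)^{1/2}.
\]
Either $A\le2T$ or $A^{3/2}\le16\ell^3N$. Finally, $\E Z^2\le A$.
\end{proof}

We apply the lemma to $Z_t=\E[\Omega_t\mid Y_t]$, inserting intermediate variables between $Z=Z_{t-1}$ and $Z_t$. Take the events $\Gamma_k$ at time $t-1$. Let the observation $O$ consist of $W_{t-1}$ and the indicator of $\Gamma_0$, and put $\tilde Z=\E[Z\mid O]$. Each $\Gamma_k$ is determined by $O$.

For $0\le k\le n$, let $R_k$ equal $\tilde Z+\omega_t$ on $\Gamma_1\cup\dots\cup\Gamma_k$ and $Z$ elsewhere. Let $R_{n+1}=R_n+\omega_t1_{\Gamma_0}$. These variables are bounded with mean zero, and $R_0=Z$.

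The sequence $\Omega_{t-1},Y_{t-1},O,(\omega_t,Y_t)$ is a Markov chain, so
\[
Z_t=\E[\tilde Z+\omega_t\mid Y_t]=\E[R_{n+1}\mid Y_t].
\]
By Jensen's inequality, the step from $R_{n+1}$ to $Z_t$ is of type 1. The step from $R_n$ to $R_{n+1}$ is of type 3, and adds at most $\Prob(\Gamma_0)$ to the variance.

We now show that the remaining steps are of type 2. For $1\le k\le n$,
\[
u_{R_k}(z)-u_{R_{k-1}}(z)=\E\big[|\tilde Z+\omega_t-z|-|Z-z|;\Gamma_k\big].
\]
Condition on an observation $o$ in $\Gamma_k$. Write $v=\tilde Z(o)-z$ and $d(o)=\E[|Z-\tilde Z|\mid o]$. Then
\[
\E|v+\omega_t|\le\max(1,|v|),\qquad \E[|Z-z|\mid o]\ge\max(|v|,d(o)-|v|).
\]
So $o$ can contribute positively only if $|v|<1$ and $d(o)<2$. In the discrete model there is just one observation in $\Gamma_k$. In the noisy model, Bayes' rule shows that the conditional laws of $Y_{t-1}$ given two observations $o,o'$ in $\Gamma_k$ have density ratio at most $e^4$. Hence, if $d(o)<2$ for some $o$, then for every $o'$
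\[
|\tilde Z(o')-\tilde Z(o)|\le\E[|Z-\tilde Z(o)|\mid o']\le2e^4 .
\]
In both models the step is of type 2, with $\ell=2e^4+1$.

The lemma and Eq.~(\ref{cells}) now give
\[
\E Z_p^2\le C\big[(pw\tau)^{2/3}+pM^2/w^2+1\big].
\]
With $w=p^{1/8}M^{3/4}\tau^{-1/4}$, this is at most $Cp^{3/4}(M\tau)^{1/2}$. On the other hand,
\[
\E[W_p\Omega_p]=\E[Y_pZ_p]\le M(\E Z_p^2)^{1/2},
\]
so Eq.~(\ref{sum}) gives $\E Z_p^2\ge\kappa^2p^2/G$. Therefore $p\le CG^{4/5}(M\tau)^{2/5}$, which gives the scheduled upper bounds in both theorems.

\app{III}{Construction of stationary rules}

\noindent{\em The hairpin}

\noindent
Fix $\epsilon\in(0,1]$. Let $B$ be the largest odd integer not exceeding $M$, so $B\ge M/2$. Let $L$ be the largest odd integer with
\[
L^3\le\epsilon\kappa M^2\sqrt G/256 .
\]
If $M\le c\sqrt G$ with $c=c(a,\epsilon)$ small enough, then $L\ge8M/\epsilon$. A synapse has a position $X\in\{0,\dots,L\}$, and its weight is $\phi(X)$, where
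\[
\phi(k)=2\min(k,L-k)+B\,1_{\{k>L/2\}}.
\]
By parity, $\phi$ is one-to-one, so the weight determines the position. Also $\phi\le2L$ and $|\phi(k+1)-\phi(k)|\le2B$.

From an interior position $k$, the synapse moves to $k+x_t$ with probability $q$. From either end it moves to the adjacent position with probability $\rho$, whatever the pattern. Otherwise it stays where it is. Give each interior position mass $\pi_1$ and each end mass $\pi_0=(1-(L-1)\pi_1)/2$. With $\rho=q\pi_1/(2\pi_0)$, this law is stationary by detailed balance.

Under this law,
\[
\E W^2=\frac{B^2}{2}+\pi_1\Big[\sum_{k=1}^{L-1}\phi(k)^2-\frac{(L-1)B^2}{2}\Big].
\]
The bracket is at most $4L^3$, and at least $\sum_{k<L/2}4k^2\ge L^3/7$. We choose $\pi_1$ so that $\E W^2=M^2$. Then $M^2/(8L^3)\le\pi_1\le7M^2/L^3$, and in particular $\pi_0\ge1/4$. Next we choose $q$ so that
\[
\kappa q\pi_1B=(1+\epsilon)M/\sqrt G .
\]
This gives $q\pi_1\le4/(\kappa\sqrt G)$, $q\le\epsilon/8$ and $\rho\le2q\pi_1\le q$.

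For any function $g$ of the position, a telescoping sum gives
\begin{equation}
\E[x_tg(X_t)]=\tfrac12q\pi_1\,[g(L)+g(L-1)-g(1)-g(0)].
\label{tele}
\end{equation}
Let $P$ be the transition operator of $X$, and suppose $n$ patterns are shown after pattern $t$. Take $g=P^n\phi$ and use the reflection symmetry of the chain. The result is
\[
\beta_t=(1+\epsilon)\beta\,(1-s_0-s_1),\qquad s_k=\Prob(X_n>L/2\mid X_0=k).
\]
So $|\beta_t|\le(1+\epsilon)\beta$ at every age. The drift of $X$ is at most $\rho$, so Markov's inequality gives $s_0+s_1\le2(1+2n\rho)/L$. This is at most $\epsilon/2$ when $n\le\epsilon\kappa L\sqrt G/128$, and then $\beta_t\ge\beta$. Property (a) therefore holds with
\[
p\ge\epsilon\kappa L\sqrt G/128\ge c(a,\epsilon)\,G^{2/3}M^{2/3}.
\]

For (b), let $b_k$ and $d_k$ be the probabilities of moving up and down from position $k$, and put $\nabla g(k)=g(k+1)-g(k)$. Then
\[
\nabla Pg(k)=(1-b_k-d_{k+1})\nabla g(k)+b_{k+1}\nabla g(k+1)+d_k\nabla g(k-1).
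\]
The coefficients are nonnegative. Their sum is at most $1$, because $b_k-d_k$ is nonincreasing. Hence $|\nabla P^n\phi|\le2B$ for all $n$.

Let $\tilde Pg(k)=\E[x_1g(X_1)\mid X_0=k]$. This equals $\frac q2[g(k+1)-g(k-1)]$ in the interior and $0$ at the ends, so $|\tilde PP^n\phi|\le2qB$. If $|S|\ge2$ and $t=\min S$, then $\E[Wx_S]=\E[x_tg(X_t)]$, where $g$ is obtained from some $\tilde PP^n\phi$ by applying further factors $P$ and $\tilde P$. These do not increase the supremum norm. By Eq.~(\ref{tele}), $|\E[Wx_S]|\le4q^2\pi_1B$, and so
\[
|\beta_S|\le4q(1+\epsilon)\beta\le\epsilon\beta .
\]

For (c), Eq.~(\ref{tele}) gives $|\E[W^2x_S]|\le2q\pi_1(2L)^2$ for $S\neq\emptyset$. Since $L\le MG^{1/6}$, this is at most $32M^2G^{-1/6}/\kappa$, and $W\le2MG^{1/6}$. As $G\ge c^{-2}$, property (c) holds when $c$ is small enough.

\medskip\noindent{\em The monotone ladder}

\noindent
For completeness we check the classical rule \cite{AF,FA}. On $\{0,\dots,M\}$, add $x_t$ to the weight with probability $q=4M/(\kappa\sqrt G)\le1$, unless this would leave the range. The rule is monotone and the uniform law is stationary. Telescoping as above, a pattern of age $n$ has
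\[
\E[Wx_t]=\frac{q}{M+1}\big(M-2\,\E[W_n\mid W_0=0]\big).
\]
The mean of $W^2+W$ grows by at most $q$ per step, so $\E[W_n\mid W_0=0]\le\sqrt{qn}$. For $n\le M^2/(16q)$ we get $\kappa\E[Wx_t]\ge\kappa q/4=M/\sqrt G$. The rule therefore stores at least $\kappa M\sqrt G/64$ patterns.

\app{IV}{Construction of the scheduled rule}

Fix $\epsilon\in(0,1]$. We will choose an integer $d\ge1$ and a small absolute constant $\mu_1$. Put $\delta_j=(j+1)^{-2}$, and define lengths $\ell_j$, masses $\mu_j$ and variances $v_j$, for $1\le j\le d$, by
\[
\ell_d=M2^{d/2},\qquad \ell_{j+1}=\tfrac12(1+\delta_j)\ell_j,\qquad
\mu_{j+1}=\tfrac12(1-\delta_j)\mu_j,\qquad v_j=\delta_j^3\ell_j^2 .
\]
Write $L=\ell_1$ and $s=8L/(\kappa\sqrt G)$. Since $\prod_{j\ge1}(1-\delta_j)=1/2$ and $\prod_{j\ge1}(1+\delta_j)\le2$,
\begin{equation}
\mu_12^{-j}\le\mu_j\le\mu_12^{1-j},\qquad 2^{d-2}\ell_d\le L\le2^{d-1}\ell_d .
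\label{sizes}
\end{equation}
For $j<d$, let $g_j$ be the largest power of two not exceeding $\max(1,\delta_{j+1}^2\ell_{j+1})$, and let $g_d=1$. Then $g_{j+1}$ divides $g_j$, and $g_j\le\ell_{j+1}$.

\medskip\noindent{\em The schedule}

\noindent
We first describe a synapse by a depth in $\{0,\dots,d\}$ and an integer position $X$. Later we encode this pair in the weight. ``Mass'' means probability, averaged over patterns. Every decision in the schedule depends only on the law of the synapse, so the schedule is deterministic and fixed in advance.

Initially $X=0$, and the depth is $1$ with probability $\mu_1$ and $0$ otherwise. Learning consists of one call to ${\rm Spread}(1,0)$, which is defined recursively.

When ${\rm Spread}(j,z)$ is called, no synapse has depth above $j$. Those at depth $j$ have mass $\mu_j$ and positions in $g_j\mathbb Z\cap[z-\ell_j,z+\ell_j]$. We call them the packet. Let
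\[
V=\E[(X-X_{\rm start})^2;\text{packet}],\qquad I=[z-(1+\delta_j)\ell_j,\ z+(1+\delta_j)\ell_j],
\]
where $X_{\rm start}$ is the position at the start of the call. As long as $V<\mu_jv_j$, Chebyshev's inequality shows that the packet has mass at least $(1-\delta_j)\mu_j$ in $I$. The call repeats the following step until $V\ge\mu_jv_j$.
\begin{itemize}
\item If $j=d$, show the next pattern, $t$. Activate each packet synapse in $I$ with probability $q_t$, chosen so that the activated mass is exactly $s$. An activated synapse adds $x_t$ to its position.
\item If $j<d$, choose a closed half of $I$ holding packet mass at least $\mu_{j+1}$, and let $z'=z\pm\ell_{j+1}$ be its center. With an independent coin, select mass exactly $\mu_{j+1}$ from it. Move the selected synapses to depth $j+1$ and run ${\rm Spread}(j+1,z')$. Then round their positions, randomly and without bias, to the neighboring points of $g_j\mathbb Z$, and return them to depth $j$.
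\end{itemize}

By Eq.~(\ref{sizes}),
\[
q_t\le\frac{4s}{3\mu_d}\le\frac{6M2^{5d/2}}{\kappa\mu_1\sqrt G}.
\]
Let $d$ be the largest integer for which the right side is at most $\epsilon$. If $M\le c(a,\epsilon)\sqrt G$, then $d\ge1$ and
\begin{equation}
L\ge M2^{3d/2}/4\ge c(a,\epsilon)\,M^{2/5}G^{3/10}.
\label{L}
\end{equation}

The position is a martingale, and membership of a packet is settled when its call starts. So $V$ is the sum of the variances of the steps made during the call. Each repetition adds at least $s$ if $j=d$, and at least $\mu_{j+1}v_{j+1}$ if $j<d$. By downward induction on $j$, every call ends.

\medskip\noindent{\em Balance}

\noindent
During ${\rm Spread}(j,z)$, the packet stays within $4\ell_j$ of $z$. For $j=d$ the distance is at most $(1+\delta_d)\ell_d+1$. For $j<d$, by induction, it is at most $5\ell_{j+1}+g_j\le6\ell_{j+1}\le4\ell_j$.

At any moment, then, depth $j<d$ has at most $8\ell_j/g_j+1\le32\delta_{j+1}^{-2}+1=O(j^4)$ possible positions, and depth $d$ has at most $9\ell_d$. Number the possible pairs of depth and position $0,1,2,\dots$ in order of increasing depth, and use this number as the weight. The numbering depends only on the time. Depth $j$ has mass at most $\mu_j$, so
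\[
\E W_t^2\le C\mu_1\Big(\sum_{j\ge1}j^{10}2^{-j}+\ell_d^22^{-d}\Big)\le C'\mu_1M^2,
\]
with absolute constants $C$ and $C'\ge1$. We take $\mu_1=1/C'$.

When the outermost call ends, $|X|\le4L$. Set the final weight to $W=2M$ with probability $\frac14(1+X/4L)$, and to $0$ otherwise. Since $\E X=0$, we have $\E W^2=M^2$.

Operations made before the first pattern define the initial law. Every later operation that uses no pattern is merged into the update for the preceding pattern. The result is a scheduled rule that obeys Eq.~(\ref{balance}).

\medskip\noindent{\em Number of patterns}

\noindent
A call at depth $j+1$ adds variance at least $\mu_{j+1}v_{j+1}$. The rounding that follows it adds nothing if $g_j=1$. Otherwise it adds at most $\mu_{j+1}g_j^2\le\delta_{j+1}\mu_{j+1}v_{j+1}$. By induction, patterns account for a fraction at least $\prod_j(1+\delta_j)^{-1}\ge1/2$ of the variance of the outermost call. Each pattern adds exactly $s$, so
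\[
ps\ge\mu_1v_1/2=\mu_1L^2/128 .
\]
By Eq.~(\ref{L}),
\[
p\ge\mu_1\kappa L\sqrt G/1024\ge c(a,\epsilon)\,G^{4/5}M^{2/5}.
\]

\medskip\noindent{\em Memory strengths}

\noindent
Let $\alpha_t$ indicate activation at time $t$. It depends only on earlier signs and on the synapse's coins. The final position is $\sum_t\alpha_tx_t$ plus rounding errors, and these errors have mean zero given all the signs. For nonempty $S$ with $t=\max S$, it follows that
\[
\E[Wx_S]=\frac{M}{8L}\,\E[Xx_S]=\frac{M}{8L}\,\E[\alpha_tx_{S\setminus\{t\}}].
\]
For $S=\{t\}$ the last expectation is $s$, so $\beta_t=\beta$ exactly. This is (a).

If $|S|\ge2$, pick $t'\in S\setminus\{t\}$. The product $\alpha_t(1-\alpha_{t'})$ does not change when $x_{t'}$ is flipped, so it contributes nothing. Therefore
\[
|\E[\alpha_tx_{S\setminus\{t\}}]|\le\E[\alpha_t\alpha_{t'}]\le q_ts\le\epsilon s,
\]
which is (b). Finally, $W^2=2MW$ gives $|\E[W^2x_S]|\le2M^2/(\kappa\sqrt G)$, and $W\le2M$. So (c) holds when $c$ is small enough. This completes the proofs of Theorems \ref{T1} and \ref{T3}(i).

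\app{V}{Learning with Gaussian errors}

We space the levels widely enough to correct the errors, and restore balance by making only some synapses plastic. The hypotheses of Theorem \ref{T2} allow us to assume that $G$ is large.

Put $\Lambda=10\sqrt{\ln G}$. Take the hairpin or the scheduled rule with $\epsilon=1$ and with parameters
\[
M'=\lfloor M\rfloor,\qquad G'=G/(32\Lambda)^2 .
\]
Call its weight $W_t'$. In both constructions $W_t'\le G$, and the number $p\le G$ of patterns stored is at least the lower bound claimed in Theorem \ref{T2}.

With probability $1/(8\Lambda^2)$ a synapse follows this rule, with targets $Y_t=\Lambda(W_t'+1)$. Otherwise its target remains $0$. Before each update, the synapse decodes its previous target by rounding its weight to the nearest possible target. If decoding were always correct, we would have
\[
\E W_t^2\le\frac{M^2}2+1\le\frac{3M^2}{4},\qquad
\E[W_py_i^ty_j^t]\ge\frac{M'}{8\Lambda\sqrt{G'}}\ge\frac{2M}{\sqrt G}.
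\]
Decoding fails with probability at most $\Prob(|\eta|\ge\Lambda/2)\le G^{-12}$ per step.

In the stationary case we also need an exactly stationary law. At each step, with probability $G^{-6}$, redraw the target from the error-free stationary law. The chain of targets then contracts total variation by a factor $1-G^{-6}$, and moves the error-free law by at most $G^{-12}$. Its stationary law is therefore within $G^{-6}$ of the error-free one, and we start from it.

In either case, the actual and error-free targets can be coupled to agree at all times up to $p$, except with probability $3G^{-5}$. Targets are at most $\Lambda(G+1)$, so the two expectations above change by $O(G^{-2})$. Equations (\ref{balance}) and (\ref{store}) still hold, which completes the proof of Theorem \ref{T2}.

\app{VI}{Stability of the network states}

Constants here may depend on the quantities listed in Theorem \ref{T3}(ii). In the dilute limit the ancestors of a neuron form a tree, so one update acts on the joint law of patterns and rate as follows. A neuron with patterns $\xi$ receives a Poisson number of inputs, with mean $K$. Their pairs $(\xi_j,\nu_j)$ are independent draws from the current law, independent of $\xi$. Each weight is generated by running the rule on $(\xi,\xi_j)$. We analyze one update, assuming that $D$ and $\epsilon$ are small. In particular, $Q$ is bounded away from zero, since $Q_*\ge\bar\nu^2$.

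\medskip\noindent{\em The input}

\noindent
By Eq.~(\ref{fourier}), the recurrent input has mean $\sum_S\beta_S\,y^S\,\E[\nu y^S]$ given $\xi$. The $y^S$ are orthonormal and $\E\nu^2\le1$. So, by (a) and (b), this mean is within $2\epsilon\beta$ in $L^2$ of
\[
\text{const}+\beta m(\xi^{t_0}-a)+R,\qquad R=\sum_{t\ne t_0}\beta_t\,\E[\nu y^t]\,y^t .
\]
Here $\|R\|_2\le(1+\epsilon)\beta r$. Because the $y^t$ are independent, centered and bounded, $\E R^4\le Cr^4$. In the same way, (c) shows that the conditional variance, $K\Delta^2\E[W^2\nu_j^2\mid\xi]$, is within $\epsilon J^2$ of $J^2Q$ in $L^2$. It also shows that each input lies in $[0,\epsilon J^2/\beta]$.

We use the mean central limit theorem \cite{Gold}: a sum of independent centered variables $X_l$ is within Wasserstein-1 distance $\sum\E|X_l|^3/\sum\E X_l^2$ of the centered Gaussian with the same variance. Apply it, given $\xi$, to binomial approximations of the Poisson sum, and pass to the limit. The distance is at most $\epsilon J^2/\beta$. Absorbing the constant into $\theta$, we obtain a coupling with
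\[
\E|h-H-R|\le C\epsilon,
\]
where $H$ is given by Eq.~(\ref{mf}) and is independent of the $y^t$ with $t\ne t_0$.

\medskip\noindent{\em The retrieved pattern}

\noindent
Since $F$ is Lipschitz, $\E F(H-\theta)=\bar\nu+O(\epsilon+r)$. The left side is decreasing in $\theta$, with slope bounded away from zero near $\theta_0$. Hence $\theta=\theta_0+O(\epsilon+r)$, and
\begin{equation}
(m',Q')=\Phi(m,Q)+O(\epsilon+r).
\label{step1}
\end{equation}

\medskip\noindent{\em The other patterns}

\noindent
The new value $r'$ is the supremum of $\E[\nu'T]$ over $T=\sum_{t\ne t_0}c_ty^t$ with $\sum c_t^2=1$. As $F$ is bounded and Lipschitz, $\nu'$ is within $C\sqrt\epsilon$ of $F(H+R-\theta)$ in $L^2$. Expanding in $R$, and using $\E T=0$ and the independence of $H$ and $(R,T)$,
\[
\E[F(H+R-\theta)\,T]=\E F'(H-\theta)\;\E[RT]+O(\E[R^2|T|]).
\]
It follows that
\begin{equation}
r'\le(1+\epsilon)\beta\,\E F'(H-\theta)\;r+Cr^2+C\sqrt\epsilon .
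\label{step2}
\end{equation}

\medskip\noindent{\em Contraction}

\noindent
The map $\Phi$ is continuously differentiable. By stability, there is a norm in which it contracts near $(m_*,Q_*)$. Let $b$ be the distance to the fixed point in this norm. By Eqs.~(\ref{step1}) and (\ref{step2}), there are $\lambda<1$ and $C_1$ such that, for all sufficiently small $b$, $r$ and $\epsilon$,
\[
b'\le\lambda b+C_1(r+\epsilon),\qquad r'\le\lambda r+C_1\sqrt\epsilon .
\]
The quantity $\tilde D=b+2C_1r/(1-\lambda)$ is within constant factors of $D$, and satisfies
\[
\tilde D'\le\tfrac12(1+\lambda)\tilde D+C\sqrt\epsilon .
\]
For small $\epsilon$, a fixed small set $\{\tilde D\le\delta_1\}$ is therefore invariant. Inside it, $\limsup\tilde D\le2C\sqrt\epsilon/(1-\lambda)$. This proves Theorem \ref{T3}(ii).

\end{document}
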